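# A Short Proof that Crashing an Activity Network with a Disruption Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the project crashing model of Yang and Morton, in which a random disruption changes the durations of activities that have yet to start. They proved that the model is NP-hard even when crashing is continuous and there is one scenario, whose disruption occurs at time zero with probability one. We give a shorter proof under the same restrictions. It is a direct reduction from vertex cover, with one activity per edge and one per vertex, and it needs neither clause gadgets nor auxiliary lemmas. As in the original proof, durations are arc dependent, the disruption shortens some of them, and an activity that starts exactly at the disruption time may be placed on either side of it. The same argument also verifies the original reduction without its enumeration of cases.

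## 1 Introduction

The trade-off between the cost and the length of a project has been studied since the work of Fulkerson (1961) and Kelley (1961). A project is modeled as an acyclic network of activities, and a limited budget can be spent to shorten, or "crash," some of them. With known durations and linear crashing costs, minimizing the project span is a linear program. Yang and Morton (2022) add a disruption of random timing and magnitude, after which the remaining decisions can be revised. They show that the resulting problem is NP-hard, even for a single, certain disruption at time zero (their Theorem 3 and Corollary 4). Their proof, the only one we know, starts from exactly-one-in-three 3SAT and adapts a construction of De et al. (1997). It builds three activities for each variable and three for each clause, joins each clause to its variables by nine arcs, and analyzes the network through two lemmas of eight cases each.

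A related line of work treats the *discrete* time-cost trade-off problem, in which each activity is run in one of finitely many modes. De et al. (1997) prove that problem strongly NP-hard, and Deĭneko and Woeginger (2001) and Grigoriev and Woeginger (2004) give reductions to it from vertex cover; see Daboul et al. (2023) for an overview. Those reductions depend on the modes being discrete, and so they do not apply directly when crashing is continuous. Wu et al. (2026) prove hardness for a different model of disruptions, in which an adversary selects groups of activities to delay.

We prove the hardness result of Yang and Morton by a direct reduction from vertex cover. Each edge of a graph becomes an activity that must delay one of its two endpoints. A delayed endpoint meets the deadline only if it receives a full unit of crashing. The delayed vertices therefore form a vertex cover, and the budget bounds its size. Our instances have the same scenario, deadline, arc parameters and unit crashing data as the original ones.

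Two ingredients come from earlier work. The pair of arcs whose lengths are exchanged by the disruption, and the use of the budget to count late activities, are taken from Yang and Morton, who in turn follow De et al. Viewing an edge as a binary choice between its endpoints is the idea behind the reduction from vertex cover to minimum satisfiability of Marathe and Ravi (1996). Our contribution is to observe that, once these are combined, the rest of the original construction can be discarded. The only outside facts we use are that vertex cover is NP-complete and, for membership in NP, that linear programming takes polynomial time.

Section 2 states the model, and Section 3 contains the whole hardness proof. Theorem 3 of Yang and Morton is worded in terms of their particular network, and so in Section 4 we also derive that statement, which Section 3 does not need. Section 5 concludes.

## 2 Problem Formulation

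Nomenclature:

*Indices and index sets*

| | |
|---|---|
| $I$ | activities, including a start $S$ and a terminal $T$; |
| $\mathcal A$ | arcs of an acyclic precedence network on $I$; |
| $J_i$ | crashing options of activity $i$, possibly none; |
| $\Omega$ | finite set of disruption scenarios; |

*Parameters*

| | |
|---|---|
| $D_{ik}$ | nominal duration of arc $(i,k)$, with $D_{ik}\ge 0$; |
| $d^\omega_{ik}$ | change in that duration in scenario $\omega$, with $D_{ik}+d^\omega_{ik}\ge 0$; |
| $e_{ij},\ b_{ij},\ \bar x_{ij}$ | effectiveness, unit cost and upper bound of option $j\in J_i$; |
| $B$ | crashing budget; |
| $H^\omega,\ p^\omega$ | disruption time and probability of scenario $\omega$; |
| $p^0$ | probability that no disruption occurs; |

*Decision variables*

| | |
|---|---|
| $t_i,\ x_{ij}$ | continuous start times and crashing in the nominal plan; |
| $t^\omega_i,\ x^\omega_{ij}$ | the same quantities in the plan for scenario $\omega$; |
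| $G^\omega_i$ | 1 if activity $i$ starts after disruption $\omega$, and 0 if before. |

Let $X$ be the set of crashing vectors satisfying $0\le x_{ij}\le\bar x_{ij}$, $\sum_{j\in J_i}x_{ij}\le 1$ for each $i\in I$, and $\sum_{i\in I}\sum_{j\in J_i} b_{ij}x_{ij}\le B$. With constraints imposed for all $(i,k)\in\mathcal A$, $i\in I$ and $\omega\in\Omega$, the model is:

$$\min\quad p^0t_T+\sum_{\omega\in\Omega}p^\omega t_T^\omega \tag{1a}$$

$$\text{s.t.}\quad t_k-t_i\ge D_{ik}\Big(1-\sum_{j\in J_i}e_{ij}x_{ij}\Big) \tag{1b}$$

$$t^\omega_k-t^\omega_i\ge \big(D_{ik}+d^\omega_{ik}G^\omega_i\big)\Big(1-\sum_{j\in J_i}e_{ij}x^\omega_{ij}\Big) \tag{1c}$$

$$G_i^\omega=0\ \Longrightarrow\ t_i\le H^\omega,\quad t_i^\omega=t_i,\quad x^\omega_{ij}=x_{ij}\ \ \forall j\in J_i \tag{1d}$$

$$G_i^\omega=1\ \Longrightarrow\ t_i\ge H^\omega,\quad t_i^\omega\ge H^\omega \tag{1e}$$

$$x,x^\omega\in X,\qquad t_i,t^\omega_i\ge 0,\qquad G_i^\omega\in\{0,1\}. \tag{1f}$$

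The objective is the expected project span. Constraints (1b) and (1c) impose precedence in the nominal and scenario plans, and (1d) and (1e) make the plans agree up to the disruption. When $t_i=H^\omega$, either value of $G_i^\omega$ is compatible with the timing conditions.

This is model (2) of Yang and Morton (2022). They linearize the products $G_i^\omega x_{ij}^\omega$ with auxiliary variables, and they express the implications using large constants $M$ and $M'$. Every solution we construct has start times in $[0,3]$, and so our results hold for their mixed-integer formulation whenever $M,M'\ge 3$.

## 3 NP-Hardness

An instance of `VERTEX_COVER` consists of a graph $(V,E)$ and an integer $K$ with $0\le K\le |V|$. It asks whether some set of at most $K$ vertices contains an endpoint of every edge. This problem is NP-complete (Karp 1972). We may assume that the graph has at least one edge and no isolated vertex. We order the vertices and write each edge as $a=uv$ with $u<v$.

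The activities are $I=\{S\}\cup E\cup V\cup\{T\}$. We set $\Omega=\{1\}$, $H^1=0$, $p^1=1$ and $p^0=0$, and we write $G_i$ for $G^1_i$. For each edge $a=uv$ and each vertex $w$, the arcs and their parameters $(D,d^1)$ are:

$$(S,a):\ (0,0),\qquad (a,u):\ (1,1),\qquad (a,v):\ (2,-1),\qquad (w,T):\ (1,0).$$

Only the vertex activities can be crashed. Each has one option, with $e_w=b_w=\bar x_w=1$, and the budget is $B=K$. Constraint (1c) then reads:

$$t_a^1\ge t_S^1,\qquad t^1_u\ge t^1_a+1+G_a,\qquad t^1_v\ge t^1_a+2-G_a \qquad \forall\, a=uv\in E \tag{2a}$$

$$t^1_T\ge t^1_w+1-x^1_w\qquad\forall\, w\in V. \tag{2b}$$

Thus one arc leaving $a$ has length 2 and the other has length 1, and $G_a$ selects which is which; see Figure 1.

```
                    1 + G_a           1 - x_u
               +--------------> u --------------+
        0      |                                v
  S -------> a = uv                             T
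               |                                ^
               +--------------> v --------------+
                    2 - G_a           1 - x_v
```

Figure 1: Arc lengths in the scenario plan for the edge $a=uv$. A vertex activity is shared by all edges incident to it.

**Definition 1.** Stochastic Crashing Decision Problem: *Given rational data for model* (1) *and a rational number* $\tau$*, can the objective* (1a) *be made at most* $\tau$*?*

**Theorem 1.** *For the network constructed above and* $\tau=2$*, the answer to the* Stochastic Crashing Decision Problem *is yes if and only if* $(V,E)$ *has a vertex cover with at most* $K$ *vertices.*

*Proof of Theorem 1.* ($\Longrightarrow$) Take a feasible solution with $t_T^1\le 2$, and let $C=\{w\in V: t^1_w\ge 2\}$. By (2a), an edge $a=uv$ has $u\in C$ if $G_a=1$ and $v\in C$ if $G_a=0$, so $C$ is a vertex cover. By (2b), $x^1_w\ge 1$ for each $w\in C$. Hence $|C|\le\sum_{w\in V}x_w^1\le K$.

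($\Longleftarrow$) Let $C$ be a vertex cover with $|C|\le K$. For each edge $a=uv$, choose $G_a$ so that the arc of length 2 ends in $C$: take $G_a=1$ if $u\in C$, and $G_a=0$ otherwise. Set $G_S=0$, and $G_i=1$ for $i\in V\cup\{T\}$. Start $S$ and all edge activities at time 0 in both plans. In the nominal plan crash nothing, and start all vertices at time 2 and $T$ at time 3; this satisfies (1b). In the scenario plan let

$$(t_w^1,x_w^1)=\begin{cases}(2,1)&\text{if } w\in C\\ (1,0)&\text{if } w\notin C,\end{cases}\qquad\qquad t_T^1=2 .$$

Then (2a) holds by the choice of $G_a$, (2b) holds with equality, and (1f) holds because $|C|\le K$. Every activity with $G_i=0$ starts at time 0 in both plans and has no crashing option, which gives (1d). Finally, (1e) is automatic because $H^1=0$. The objective value is $t_T^1=2$. □

**Corollary 2.** *The* Stochastic Crashing Decision Problem *is strongly NP-complete, and model* (1) *is strongly NP-hard. This remains so when there is just one scenario, with* $H^1=0$ *and* $p^1=1$*; each activity has at most one crashing option, with unit effectiveness, cost and upper bound;* $D_{ik}\in\{0,1,2\}$ *and* $d^1_{ik}\in\{-1,0,1\}$*; and* $\tau=2$*.*

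*Proof of Corollary 2.* The network has $|V|+|E|+2$ activities and $|V|+3|E|$ arcs, it obeys the listed restrictions, and $B\le|V|$. Theorem 1 therefore gives strong NP-hardness. For membership in NP, use the binary vector $G$ as a certificate. Once it is fixed, the question is whether a rational system of linear inequalities is feasible, which can be decided in polynomial time (Khachiyan 1979). □

## 4 The Original Network Revisited

The same count of late activities verifies the reduction of Yang and Morton, and replaces their two lemmas by one observation. An instance of exactly-one-in-three 3SAT has $m$ clauses, each with three literals on distinct variables. It asks for a truth assignment under which every clause has exactly one true literal.

We describe their network with the activities renamed. The scenario is that of Section 3. Each variable $y$ has three activities, $s_y$, $y$ and $\bar y$, and four arcs with parameters $(D,d^1)$:

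$$(S,s_y):\ (0,0),\qquad (s_y,y):\ (1,1),\qquad (s_y,\bar y):\ (2,-1),\qquad (\bar y,T):\ (0,0).$$

Each literal $\lambda$ of each clause $c$ has an activity $c_\lambda$. Its predecessors are the complement $\bar\lambda$ and the other two literals of $c$, joined to it by arcs with parameters $(0,0)$. The arc $(c_\lambda,T)$ has parameters $(1,0)$. Only the activities $c_\lambda$ can be crashed, each by one option with unit data, and $B=2m$.

**Proposition 3** (Yang and Morton 2022, Theorem 3)**.** *For this network and* $\tau=2$*, the answer to the* Stochastic Crashing Decision Problem *is yes if and only if some truth assignment makes exactly one literal true in every clause.*

*Proof of Proposition 3.* Read $G_{s_y}$ as the truth value of $y$. In the scenario plan, the arc entering a literal then has length 2 if the literal is true and length 1 if it is false. Call $c_\lambda$ *late* if one of its predecessors is true. By the choice of predecessors, $c_\lambda$ fails to be late precisely when $\lambda$ is the only true literal of $c$. So a clause has two late activities if it has exactly one true literal, and three otherwise.

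($\Longrightarrow$) A late activity starts no earlier than time 2, and hence needs a full unit of crashing if $t_T^1\le 2$. Because $B=2m$, no clause can have three late activities.

($\Longleftarrow$) Set the $G_{s_y}$ according to the assignment, $G_S=0$, and all other $G_i=1$. Start $S$ and each $s_y$ at time 0 in both plans. In the nominal plan crash nothing, start $T$ at time 3, and start the remaining activities at time 2. In the scenario plan start the true literals, the late activities and $T$ at time 2, start the remaining activities at time 1, and fully crash the $2m$ late activities. Constraints (1b) and (1c) hold on each arc, the budget is met, and (1d) and (1e) hold for the reasons given in Theorem 1. The objective value is 2. □

## 5 Conclusions

We have shown that the NP-hardness of crashing under a single, certain disruption at time zero follows from a direct encoding of vertex cover. The binary variable of an edge activity selects an endpoint, and the deadline forces that endpoint to be crashed completely, even though fractional crashing is allowed.

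Our construction shares three features with that of Yang and Morton: durations depend on the arc and not only on its initial activity, some values $d^1_{ik}$ are negative, and $G_i^1$ is free for an activity that starts at the disruption time. It would be of interest to have an equally short proof for instances in which durations depend only on the activity and a disruption can only lengthen them.
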